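\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\bad}{\boldsymbol{!}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\Ws}{W_{\emptyset}}
\newcommand{\Cs}{C_{\emptyset}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Keyless authentication against a myopic adversary is not all or nothing: the capacity of extremal channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice sends a message to Bob over a discrete memoryless multiple access channel whose second input belongs to Eve. There is no key, and before acting Eve learns the message and a noisy version of Alice's entire transmission. We determine the authentication capacity, for every discrete memoryless observation channel, when the multiple access channel is \emph{extremal}: no legitimate output distribution is a mixture of the channel's other output distributions. Deterministic and additive-noise channels are extremal. A single-letter test separates two cases. In the first, authentication costs no rate. In the second, the capacity is $\max_P\min\{I(P,\Ws),\Sigma(P)\}$, where $\Ws$ is the channel without attack and $\Sigma$ is a zero-one mismatch capacity of \emph{Eve's} observation channel. The function $\Sigma$ is multi-letter in general, and we evaluate it for three families. The formula refutes the published dichotomy by which the capacity is either zero or that of $\Ws$. A separate outer bound shows that, for non-extremal channels, the dichotomy can fail even when every transition probability is positive.
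\end{abstract}

\section{Introduction}

We ask how fast Alice can send authenticated messages to Bob, without a key, when Eve can both listen to her and transmit on top of her. Bob must decode when Eve is silent. When Eve transmits he may raise an alarm, but he must not accept a false message. Eve knows the code and the message, and she observes all of Alice's symbols through a memoryless channel before choosing her own. Such an adversary is called myopic, or omniscient if her observation is perfect.

Information-theoretic authentication with a key goes back to Simmons~\cite{Simmons}, and was carried to noisy channels by Lai et al.~\cite{Lai}. Maurer~\cite{Maurer} replaced the key by correlated observations, while Jiang~\cite{Jiang} and G\"ung\"or and Koksal~\cite{GK} relied on properties of the channels. Graves, Yu and Spasojevic~\cite{GYS} introduced the model in which Alice and Eve transmit simultaneously. They gave an inner bound for an Eve who knows the message, and also raised the case in which she knows the transmitted sequence. For an Eve who observes nothing, Kosut and Kliewer~\cite{KK} proved that the capacity is zero if the channel is ``overwritable'' and otherwise equals the capacity $\Cs$ of the channel without attack. Sangwan et al.~\cite{Sangwan} reduced the case of a known message to that one.

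The myopic case is less well understood. For a binary channel~\cite{Mild,Myopic} and for the Gaussian channel~\cite{AWGN}, any noise in Eve's observation allows Alice to reach $\Cs$, and a perfect observation forces the capacity to zero. Bakshi and Kosut~\cite{BK}, and then Bakshi et al.~\cite[Theorem~IV.4]{Myopic}, state a general dichotomy: with stochastic encoders, the capacity is either $0$ or $\Cs$ for every channel and every observation. That would leave positivity as the only question for stochastic codes. For deterministic codes against an omniscient Eve, the capacity is listed as open in~\cite[Remark~8]{Causal}.

We show that the dichotomy is false, and for extremal channels we find the formula that replaces it (Theorem~\ref{thm:main}). The formula covers every observation channel, from the blind Eve to the omniscient one. In particular it answers the omniscient question for extremal channels. Whether authentication can cost rate depends on one property: can Eve, after each observation, overwrite Alice's letter by any letter consistent with that observation? If she cannot, Alice reaches $\Cs$. If she can, a code must be decodable by Bob and must leave Eve no second codeword to write. We prove that these two demands interact only through the composition of the code. We then give a non-extremal example in which all transition probabilities are positive and the capacity is a positive but arbitrarily small fraction of $\Cs$ (Theorem~\ref{thm:positive}).

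Several ingredients are borrowed. Artificial noise whose level depends on the message comes from the overlay codes of~\cite{AWGN}, and appending a tag to an ordinary code is standard~\cite{KK,Sangwan,BK}. Csisz\'ar and K\"orner~\cite{CK81} proved a max-min inner bound for error correction against an omniscient jammer, with a random coding rate as its second term. We also use random tree codes, random permutations as in~\cite{Ahlswede}, a checksum in the manner of Berger~\cite{Berger}, and blowing up~\cite{AGK}.

\section{Notation}\label{sec:notation}

All alphabets are finite and are written in script. Random variables are upper case, their values are lower case, and $x^n=(x_1,\dots,x_n)$. Logarithms are to base $2$. The set of sequences of length $n$ and type $P$ is $T^n_P$. The mutual information across a channel $W$ with input distribution $P$ is $I(P,W)$. Standard facts on types and channel coding are taken from~\cite{CK}.

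We use three elementary estimates.
\begin{itemize}
\item \emph{Bounded differences}~\cite{McD}. If a function $g$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\Pr\{g-Eg\geq t\}$ and $\Pr\{g-Eg\leq -t\}$ are at most $e^{-2t^2/(nb^2)}$ for $t\geq0$.
\item \emph{Chernoff bound.} If a sum of independent $[0,1]$-valued variables has mean at most $t/6$, then it exceeds $t$ with probability at most $2^{-t}$.
\item \emph{Greedy codes.} For $0<\lambda\leq1$, an alphabet of size $q$ admits a code of length $N$ and minimum distance at least $\lambda N$ with at least $q^{(1-\lambda)N}2^{-N}$ words.
\end{itemize}

\section{Channel Model}\label{sec:chan}

Alice's input is $x\in\mcf X$, Eve's input is $v\in\mcf V$, and Bob's output has distribution $W_{x,v}$ on $\mcf Y$. We call these distributions the \emph{rows} of $W$. The letter $\emptyset\in\mcf V$ stands for silence. We write $W_x=W_{x,\emptyset}$, denote by $\Ws$ the channel with these rows, and denote by $\Cs$ its Shannon capacity. Eve observes Alice through a channel $U(z|x)$, her \emph{view}. Letters $z$ that can never occur are removed from $\mcf Z$.

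To send $m\in\mcf M$, Alice draws $X^n$ from a distribution $f(\cdot|m)$ using private randomness. Eve receives $Z^n$ through $n$ independent uses of $U$. An \emph{attack} is any rule, possibly random and depending on the code, that chooses $V^n$ from $(m,Z^n)$. Given everything so far, the outputs $Y_i$ are independent with distributions $W_{X_i,V_i}$. Bob applies a decoder $\varphi:\mcf Y^n\to\mcf M\cup\{\bad\}$, where $\bad$ is the alarm. The two adversaries of~\cite{GYS} correspond to constant $Z$ and to $Z=X$.

\section{Theorems and Definitions}\label{sec:def}

\begin{define}
An $(n,R,\epsilon)$ authentication code is a pair $(f,\varphi)$ with $|\mcf M|\geq2^{nR}$ such that, for every transmitted message $m$,
\begin{align*}
\Pr\{\varphi(Y^n)\neq m\}&\leq\epsilon\quad\text{when Eve is silent,}\\
\Pr\{\varphi(Y^n)\notin\{m,\bad\}\}&\leq\epsilon\quad\text{under every attack.}
\end{align*}
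The authentication capacity $C$ is the supremum of the rates $R$ for which such codes exist with $\epsilon\to0$ as $n\to\infty$.
\end{define}

Our converses use only the errors averaged over messages, and only attacks that ignore $m$. All results therefore hold equally for average error, and for an Eve who is not told the message, as in~\cite{BK,Myopic}.

\begin{define}
The channel $W$ is extremal if every $W_x$ is a vertex of the convex hull of all the rows of $W$.
\end{define}

This is the case whenever the two inputs are first combined by a function $h(x,v)$ and the result is passed through a channel with linearly independent rows. Examples are all deterministic channels, the example of~\cite{GYS}, and the real adder $Y=X+V+N$ with independent, finitely supported noise. By strict concavity of entropy, $W$ is also extremal whenever all its rows have the same entropy. This covers additive noise over any finite abelian group.

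For $z\in\mcf Z$ define
\begin{align*}
\mcf F_z&=\{x: U(z|x)>0\},\\
\mcf O_z&=\Big\{x': \text{some distribution $q$ on $\mcf V$ has }\sum_v q(v)W_{x,v}=W_{x'}\text{ for all }x\in\mcf F_z\Big\}.
\end{align*}
Thus $\mcf F_z$ contains the letters Alice may have sent, and $\mcf O_z$ contains the letters Eve can imitate perfectly whichever of them was sent. We call the pair $(W,U)$ \emph{closed} if $\mcf F_z\subseteq\mcf O_z$ for every $z$, and \emph{open} otherwise. Put $\mcf O(z^n)=\mcf O_{z_1}\times\dots\times\mcf O_{z_n}$.

\begin{define}
A set $\mcf A\subseteq\mcf X^n$ is $\epsilon$-isolating if, for every $a^n\in\mcf A$,
\[
\Pr\{\mcf O(Z^n)\text{ contains a word of $\mcf A$ other than }a^n\mid X^n=a^n\}\leq\epsilon .
\]
We denote by $\Sigma(P)$ the supremum of $\liminf_k\frac1{n_k}\log|\mcf A_k|$ over all sequences of $\epsilon_k$-isolating sets $\mcf A_k\subseteq T^{n_k}_{P_k}$ with $n_k\to\infty$, $\epsilon_k\to0$ and $P_k\to P$.
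\end{define}

A diagonal argument shows that $\Sigma$ is upper semicontinuous, so the maximum below is attained. For a closed pair, $\Sigma$ is a classical quantity. It is the constant-composition mismatch capacity~\cite{CN} of $U$ for the decoder that looks for the unique codeword in $\mcf O(z^n)$.

\begin{theorem}\label{thm:main}
Let $W$ be extremal and let $U$ be any view. If $(W,U)$ is open, then $C=\Cs$. If $(W,U)$ is closed, then
\begin{equation}\label{eq:main}
C=\max_P\,\min\{I(P,\Ws),\,\Sigma(P)\}.
\end{equation}
For closed pairs, the right side of~\eqref{eq:main} is an upper bound on $C$ even if $W$ is not extremal.
\end{theorem}

When $Z=X$ the pair is always closed, since Eve can stay silent. Then $\Sigma(P)$ is the Sperner capacity within the type $P$~\cite{GKV}, for the digraph in which $x$ is distinguished from $x'$ when $x'\notin\mcf O_x$. Random encoding does not help against this adversary~\cite[Section~IV]{GYS}. So for extremal channels,~\eqref{eq:main} is also the omniscient capacity of deterministic codes.

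We next evaluate the formula in three cases. Call $W$ a \emph{substitution channel} if the $|\mcf X|$ rows $W_x$ are linearly independent and $W_{x,v}=W_{h(x,v)}$ for some map $h:\mcf X\times\mcf V\to\mcf X$. Such a channel is extremal, and $x'\in\mcf O_z$ exactly when a single $v$ has $h(x,v)=x'$ for all $x\in\mcf F_z$. In the corollary, $Y$ is the output of $\Ws$.

\begin{corollary}\label{cor:single}
Let $W$ be a substitution channel.
\begin{enumerate}
\item[(a)] Suppose $X=(A,B)$ ranges over a product alphabet, and Eve can set $B$ to any value but cannot change $A$. If $Z$ determines $A$, then $C=\max_{P_X}\min\{I(X;Y),H(A)\}$. For every other view, $C=\Cs$.
\item[(b)] Suppose $Z=X$, and Eve can change a letter into exactly its neighbors in a perfect graph $G$. Then $C=\max\min\{I(X;Y),H(X|S)\}$, where the maximum is over pairs $(X,S)$ in which $S$ is a random independent set of $G$ containing $X$.
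\item[(c)] Suppose $\mcf O_z=\mcf F_z$ for all $z$, and the positive entries of $U$ factor as $U(z|x)=u_1(x)u_2(z)$. Then $C=\max_{P_X}\min\{I(X;Y),I(X;Z)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If some $z$ is consistent with two values of $A$, then $\mcf O_z$ is empty and the pair is open. Otherwise the pair is closed, and a set is isolating exactly when its words have distinct $A$-parts. Hence $\Sigma(P)=H(A)$.

(b) The words having a given joint type with a fixed sequence of independent sets form an isolating set, so $\Sigma(P)\geq\max H(X|S)$. A product of cliques holds at most one word of an isolating set. The type covering lemma then gives $\Sigma(P)\leq\min I(X;S')$, the minimum being over random cliques $S'$ containing $X$. For perfect graphs these two bounds coincide for every $P$, by the entropy splitting theorem of~\cite{CKLMS}.

(c) An isolating set is a reliable code for $U$, so $\Sigma(P)\leq I(P,U)$. For the reverse we follow~\cite{CN}. In a constant-composition code, all codewords in $\mcf O(z^n)$ have the same likelihood. When there are two or more, every decoder errs with conditional probability at least $1/2$. A reliable constant-composition code for $U$ is therefore isolating on average, and expurgation makes it isolating.
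\end{proof}

Part (a) already contradicts the dichotomy. With binary $A$ and $B$, a noiseless channel to Bob, and $Z=A$, it gives $C=1$ and $\Cs=2$.

In part (b) the mutual information is not conditioned on $S$, as it would be under time sharing. To see the difference, let $G$ be the path $0-1-2$. Suppose Bob can tell $1$ from $\{0,2\}$ perfectly, but can barely tell $0$ from $2$. The only safe pair of letters then carries almost no information. Yet $P=(0.386,0.228,0.386)$ shows that $C>0.77$, however close the distinct rows $W_0$ and $W_2$ are.

In part (c), Alice can authenticate exactly the rates at which Bob and Eve can both decode. The condition $\mcf O_z=\mcf F_z$ holds, for instance, when the sets $\mcf F_z$ are pairwise incomparable and Eve's actions are to collapse one of them to any one of its letters, leaving the other letters unchanged.

\begin{corollary}\label{cor:zero}
For extremal $W$ and any view, $C=0$ if and only if $\mcf O_z=\mcf X$ for every $z$.
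\end{corollary}

\begin{proof}
If every $\mcf O_z$ equals $\mcf X$, the pair is closed and $\Sigma=0$. Otherwise take $z$, $x\in\mcf F_z$ and $x'\notin\mcf O_z$, and let $P$ be uniform. The rows of $\Ws$ are not all equal, or silence would put $x'$ in $\mcf O_z$. So $I(P,\Ws)>0$, which settles the open case. In the closed case, random selection from $T^n_P$ gives a code of positive rate in which every ordered pair of words shows $(x,x')$ in at least $n'=n/(2|\mcf X|^2)$ positions. A given wrong word lies in $\mcf O(Z^n)$ with probability at most $(1-U(z|x))^{n'}$. At a small enough rate the union bound gives $\Sigma(P)>0$.
\end{proof}

For extremal channels this condition is the $U$-overwritability of~\cite{Myopic}, so the corollary proves the positivity conjecture of that paper for this class. Also, if $W$ is extremal and some $z$ has $\mcf F_z=\mcf X$, then a closed pair has capacity zero, and the dichotomy does hold. One might therefore hope to repair the dichotomy by requiring a strictly positive view. The next two results rule this out.

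\begin{theorem}\label{thm:outer}
Let $W$ and $U$ be arbitrary. Let $T=\theta(Z)$ be a function of Eve's observation, and let $U'$ be the channel from $X$ to $T$. Suppose there are conditional distributions $q(v|z,x')$ and $Q(y|t,x')$ such that, for all $x,x',t,y$,
\begin{align}
\sum_{z:\theta(z)=t}\sum_v U(z|x)\,q(v|z,x')\,W_{x,v}(y)&=U'(t|x)\,Q(y|t,x'),\label{eq:o1}\\
\sum_t U'(t|x')\,Q(y|t,x')&=W_{x'}(y).\label{eq:o2}
\end{align}
Then $C\leq\max_P\min\{I(P,\Ws),I(P,U')\}$.
\end{theorem}

\begin{theorem}\label{thm:positive}
There are pairs $(W,U)$, with all transition probabilities of both channels positive, for which $0<C\leq1$ while $\Cs$ is arbitrarily large.
\end{theorem}

\section{Achievability}\label{sec:achiev}

In this section $W$ is extremal. Every vertex of a polytope is exposed, so for each $a\in\mcf X$ there is a function $\psi_a:\mcf Y\to\mathbb R$ with
\begin{equation}\label{eq:psi}
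\sum_y W_{x,v}(y)\psi_a(y)\;\begin{cases}=0&\text{if }W_{x,v}=W_a,\\ \geq1&\text{otherwise.}\end{cases}
\end{equation}
Fix $\kappa\geq1$ with $|\psi_a(y)|\leq\kappa$ for all $a$ and $y$. Let $c$ be the smallest positive entry of $U$ divided by $|\mcf X|$.

\subsection{Graded words}

A \emph{graded word} is a pair $w=(a^n,j^n)$ of letters $a_i\in\mcf X$ and grades $j_i\in\{1,\dots,J\}$. Given a parameter $\rho\in(0,1)$, Alice transmits it as follows. Independently in each position, she sends a uniformly random letter with probability $\rho^{j_i}$, and otherwise sends $a_i$. Higher grades thus carry less noise. Bob's test for $w$ is the set
\[
\mcf E(w)=\Big\{y^n:\sum_{i=1}^n\rho^{-j_i}\psi_{a_i}(y_i)\leq2\kappa n\Big\}.
\]
Suppose $w$ is sent and Eve sees $z^n$. Position $i$ \emph{exposes} another graded word $\hat w=(\hat a^n,\hat j^n)$ if
\[
\hat j_i>j_i\qquad\text{and}\qquad\hat a_i\notin\mcf O_{z_i}.
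\]
To forge $\hat w$ in such a position, Eve would have to remove Alice's noise, and she has no input that does so.

\begin{lemma}\label{lem:test}
Let $0<\delta\leq1$, $\rho\leq c\delta/(3\kappa)$ and $\beta=e^{-n\rho^{2J}/2}$, and suppose $w$ is sent.
\begin{enumerate}
\item[(i)] If Eve is silent, then $\Pr\{Y^n\notin\mcf E(w)\}\leq\beta$.
\item[(ii)] Under any attack, the distribution $\mu$ of $Y^n$ given $(Z^n,V^n)=(z^n,v^n)$ is a product distribution. If at least $\delta n$ positions expose $\hat w$, then $\mu(\mcf E(\hat w))\leq\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term of a test lies in $[-\kappa\rho^{-J},\kappa\rho^{-J}]$. If the terms are independent, their sum therefore deviates from its mean by $\kappa n$ or more in a given direction with probability at most $\beta$. Under silence, $E\psi_{a_i}(Y_i)\leq\kappa\rho^{j_i}$ by~\eqref{eq:psi}. The sum for $w$ then has mean at most $\kappa n$, which proves (i).

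Given $z^n$, the $X_i$ are independent of one another and of $V^n$, so $\mu$ is a product distribution. Every $x\in\mcf F_{z_i}$ has posterior probability at least $\rho^{j_i}U(z_i|x)/|\mcf X|\geq c\rho^{j_i}$. By~\eqref{eq:psi}, all terms of the test for $\hat w$ have nonnegative mean. In an exposing position, some $x\in\mcf F_{z_i}$ has $W_{x,v_i}\neq W_{\hat a_i}$, because $\hat a_i\notin\mcf O_{z_i}$. That term has mean at least $c\rho^{j_i-\hat j_i}\geq c/\rho$. The whole sum thus has mean at least $\delta nc/\rho\geq3\kappa n$, which proves (ii).
\end{proof}

\subsection{Open pairs}

Take $x_0\in\mcf F_{z_0}\setminus\mcf O_{z_0}$ and put $p=(U(z_0|x_0)/2)^2$. Fix $R<\Cs$ and $\gamma>0$. Alice first sends $m$ with a deterministic code for $\Ws$ of length $n_1$, rate $R$ and vanishing maximal error. She then sends a tag of length $2N$, where $N=\lceil\gamma n_1\rceil$.

Choose a constant $J$ with $\gamma(\frac p4\log J-1)>R$. By the greedy bound we can assign to the messages words in $\{1,\dots,J\}^N$, any two of which agree in at most $pN/4$ places. Replace each symbol $j$ by two copies of the letter $x_0$, with grades $j$ and $J+1-j$. The resulting graded word $w(m)$ is the tag. We use $\delta=p/8$ and $\rho=c\delta/(3\kappa)\leq1/2$. Bob decodes $\hat m$ from the first part, outputs it if the second part lies in $\mcf E(w(\hat m))$, and otherwise outputs $\bad$. Reliability under silence follows from Lemma~\ref{lem:test}(i).

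Independently for each of the $N$ pairs of positions, Eve sees $(z_0,z_0)$ with probability at least $p$. Except with probability $e^{-p^2N/2}$, this happens for at least $pN/2$ pairs. In that case every $\hat m\neq m$ has a symbol different from that of $m$ in at least $pN/4$ of these pairs. In each such pair, one of the two positions has a higher grade under $\hat m$. Hence at least $\delta\cdot2N$ positions expose $w(\hat m)$, simultaneously for all $\hat m\neq m$.

Given Eve's observation and input, the two parts of Bob's output are independent. We may therefore condition on $\hat m$ and apply Lemma~\ref{lem:test}(ii), so a false message is accepted with vanishing probability. The rate tends to $R/(1+2\gamma)$. Since $C\leq\Cs$ always, we obtain $C=\Cs$.

\subsection{Construction for closed pairs}

Fix $P^*$ and $0<R<R'<\min\{I(P^*,\Ws),\Sigma(P^*)\}$. An isolating set may be a very poor code for Bob. We first turn one into a base code in which every wrong word is exposed many times. We then arrange permuted copies of the base code in a tree, which spreads the codewords out and preserves exposure.

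\emph{The base code.} Choose an integer $r$ and $\xi\in(0,1/3)$ with $(1-3\xi)(1-1/r)R'>R$. By the definition of $\Sigma$, for arbitrarily large $\ell$ there are a type $P$ with $I(P,\Ws)>R'$ and a $\frac{\xi}{2r}$-isolating set $\{b_1,\dots,b_J\}\subseteq T^\ell_P$ with $J\geq2^{\ell R'}$. Fix one with $\ell$ so large that
\begin{equation}\label{eq:rate}
\frac{(1-3\xi)\big((r-1)\ell R'-\log r\big)-1}{r\ell}>R.
\end{equation}
Give every letter of $b_j$ the grade $j$.

Let $\mcf G$ be a largest set of tuples $(j_1,\dots,j_r)\in\{1,\dots,J\}^r$ with a common sum, so that $|\mcf G|\geq J^{r-1}/r$. We identify a tuple with the graded word $b_{j_1}\cdots b_{j_r}$. Take a greedy code over the alphabet $\mcf G$, of length $N$ and minimum distance at least $3\xi N$. Its words are graded words of length $k=Nr\ell$ whose letters have type $P$. By~\eqref{eq:rate}, for large $N$ it contains $K=\lceil2^{kR}\rceil$ words $w_1,\dots,w_K$. These form the base code. From now on only $N$ grows.

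\begin{lemma}\label{lem:base}
Let $\rho\leq\xi/(2r\ell)$, and suppose a word of the base code is sent. With probability at least $1-e^{-2\xi^2N}$, Eve's observation is such that every other word of the base code is exposed in at least $\xi N$ positions.
\end{lemma}

\begin{proof}
Call a transmitted tuple $(j_1,\dots,j_r)$ \emph{spoiled} if, for some $t$, the observation $z^\ell$ of its $t$-th segment has $b_j\in\mcf O(z^\ell)$ for some $j\neq j_t$. Alice randomizes a letter of the tuple with probability at most $r\ell\rho\leq\xi/2$. If she randomizes none, the tuple is spoiled with probability at most $r\cdot\xi/(2r)$. The $N$ tuples are therefore spoiled independently, each with probability at most $\xi$. With the stated probability, at most $2\xi N$ are spoiled.

Any other word then differs from the transmitted one in at least $\xi N$ unspoiled tuples. In each of these, the two tuples are distinct and have the same sum, so $\hat j_t>j_t$ for some $t$. Since $b_{\hat j_t}\notin\mcf O(z^\ell)$, some position of that segment is exposing.
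\end{proof}

\emph{The tree.} Fix an integer $d\geq1$ and let $n=(d+1)k$. A message is $m=(m_1,\dots,m_d)\in\{1,\dots,K\}^d$, and we set $m_{d+1}=1$. Attach a permutation of $k$ positions to every prefix $(m_1,\dots,m_{s-1})$ with $1\leq s\leq d+1$. The graded word $w(m)$ consists of $d+1$ blocks. Block $s$ is $w_{m_s}$, with its letters and grades rearranged by the permutation attached to $(m_1,\dots,m_{s-1})$.

Say that a block \emph{$\tau$-matches} $y^k$ if the joint type of its letters with $y^k$ is within $\tau$ of $P(x)W_x(y)$ in $\ell_1$ distance. A message $\tau$-matches $y^n$ if each of its blocks $\tau$-matches the corresponding block of $y^n$. Fix $\tau>0$ so small that every joint distribution within $2\tau$ of $P(x)W_x(y)$ has mutual information greater than $R'$.

\begin{lemma}\label{lem:list}
For large $N$, the permutations can be chosen so that every $y^n$ is $2\tau$-matched by at most $n^2$ messages.
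\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly, and fix $y^n$. The letters of a permuted base word are uniform on $T^k_P$. By the method of types, they $2\tau$-match a given block of $y^n$ with probability at most
\[
(k+1)^{|\mcf X||\mcf Y|+|\mcf X|}\,2^{-kR'}\leq\frac1{6K}
\]
for large $N$. Let $L_s$ count the prefixes $(m_1,\dots,m_s)$ whose first $s$ blocks all $2\tau$-match, with $L_0=1$. Condition on the permutations used in the first $s-1$ blocks, and suppose $L_{s-1}\leq Kn^2$. Then $L_s$ is a sum of $L_{s-1}$ independent terms, one for each surviving prefix.

For $s\leq d$, each term lies in $[0,K]$ and has mean at most $1/6$. The Chernoff bound, applied to $L_s/K$, gives $L_s\leq Kn^2$ except with probability $2^{-n^2}$. For $s=d+1$, each term lies in $\{0,1\}$ and has mean at most $1/(6K)$. Hence $L_{d+1}\leq n^2$ except with probability $2^{-n^2}$. The union bound completes the proof, since $(d+1)|\mcf Y|^n2^{-n^2}<1$ for large $n$.
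\end{proof}

Fix such permutations. They are part of the code and are known to Eve. Set
\[
\delta=\frac{\xi}{r\ell(d+1)},\qquad \rho=\min\Big\{\frac{\xi}{2r\ell},\ \frac\tau4,\ \frac{c\delta}{3\kappa}\Big\},
\]
so that $\delta n=\xi N$ and neither constant depends on $N$. Alice transmits the graded word $w(m)$. Let
\[
\mcf D_m=\{y^n\in\mcf E(w(m)): m\text{ $\tau$-matches }y^n\}.
\]
Bob outputs $m$ if it is the only message with $y^n\in\mcf D_m$. If there is no such message, or more than one, he outputs $\bad$.

\subsection{Reliability under no attack}

Suppose $m$ is sent and Eve is silent. In each block, the expected joint type of letters and outputs is within $2\rho\leq\tau/2$ of $P(x)W_x(y)$. By bounded differences and Lemma~\ref{lem:test}(i), $Y^n\in\mcf D_m$ except with exponentially small probability. It remains to show that $Y^n$ lies in no other decoding set. Silence is a particular attack, so this follows from the bound~\eqref{eq:detect} below.

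\subsection{Detection}

Lemma~\ref{lem:test} protects against any single forgery, but its exponent is far too small for a union bound over all messages. The next lemma replaces the number of messages by the list size.

\begin{lemma}\label{lem:blow}
Let $\mu$ be a product distribution on $\mcf Y^n$. Consider a finite family of subsets of $\mcf Y^n$, each of measure at most $\beta$. If every $y^n$ is within Hamming distance $t$ of at most $L$ members of the family, then their union has measure at most $(2L+1)(\beta+2e^{-t^2/n})$.
\end{lemma}

\begin{proof}
For a nonempty set $\mcf A$, let $g(y^n)$ be the Hamming distance from $y^n$ to $\mcf A$. Bounded differences gives $\mu(\mcf A)\leq e^{-2(Eg)^2/n}$. If $Eg\leq t$, it also gives $\mu\{g>t\}\leq e^{-2(t-Eg)^2/n}$. Whether or not $Eg\leq t$, we get $\mu(\mcf A)\,\mu\{g>t\}\leq e^{-t^2/n}$. So a set of measure at least $\gamma=2e^{-t^2/n}$ has a $t$-neighborhood of measure at least $1/2$.

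Go through the family in order and collect its members into groups, completing a group as soon as its union has measure at least $\gamma$. Every group, including a possible incomplete last one, has a union of measure at most $\gamma+\beta$. The $t$-neighborhoods of the completed groups each have measure at least $1/2$, and no point lies in more than $L$ of them. There are therefore at most $2L$ completed groups.
\end{proof}

Suppose $m$ is sent. Undo the permutation in each of the first $d$ blocks and apply Lemma~\ref{lem:base}. Except with probability $de^{-2\xi^2N}$, its conclusion holds in all $d$ blocks. Fix an observation $z^n$ for which it does, and any input $v^n$ that Eve then chooses.

Let $\hat m\neq m$, and let $s$ be the first index with $\hat m_s\neq m_s$. In block $s$, the two messages use different base words and \emph{the same permutation}. Hence at least $\xi N=\delta n$ positions expose $w(\hat m)$. By Lemma~\ref{lem:test}(ii), the conditional distribution $\mu$ of $Y^n$ is a product distribution, and $\mu(\mcf D_{\hat m})\leq\beta$ for every $\hat m\neq m$.

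Take $t=\tau k/2$. Changing at most $t$ output symbols moves the joint type of a block by at most $\tau$. So if $y^n$ is within distance $t$ of $\mcf D_{\hat m}$, then $\hat m$ $2\tau$-matches $y^n$. By Lemma~\ref{lem:list} we may apply Lemma~\ref{lem:blow} with $L=n^2$. Averaging over $(z^n,v^n)$ gives, for every message and every attack,
\begin{equation}\label{eq:detect}
\Pr\Big\{Y^n\in\bigcup_{\hat m\neq m}\mcf D_{\hat m}\Big\}
\leq de^{-2\xi^2N}+(2n^2+1)\Big(e^{-n\rho^{2J}/2}+2e^{-\tau^2k/(4(d+1))}\Big).
\end{equation}
The right side vanishes exponentially in $n$.

The rate is at least $Rd/(d+1)$. Other blocklengths are reached by appending a bounded number of symbols that Bob ignores. Since $d$, $R$ and $P^*$ were arbitrary, $C$ is at least the right side of~\eqref{eq:main}.

\section{Converses}\label{sec:conv}

In this section the message $M$ is uniform, and $W$ need not be extremal.

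\subsection{The outer bound of Theorem~\ref{thm:main}}

Let $(W,U)$ be closed, and take an $(n,R,\epsilon)$ code with $0<\epsilon\leq1/100$. Say that $x^n$ has \emph{label} $m$ if Bob outputs $m$ with probability at least $1-\sqrt\epsilon$ when $x^n$ is sent and Eve is silent. A word has at most one label. By Markov's inequality, $X^n$ has label $M$ except with probability $\sqrt\epsilon$.

Call $z^n$ \emph{ambiguous} if $\mcf O(z^n)$ contains two words with different labels. On seeing an ambiguous $z^n$, let Eve pick one of two such words, $\hat x^n$, by a fair coin. She draws each $V_i$ independently from a distribution witnessing $\hat x_i\in\mcf O_{z_i}$. Whatever Alice sent, Bob's output is then distributed as if $\hat x^n$ had been sent without attack. The chosen label differs from $M$ with probability at least $1/2$, and Bob outputs it with probability at least $1/2$. Hence $\Pr\{Z^n\text{ is ambiguous}\}\leq4\epsilon$.

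By Markov's inequality again, at least a fraction $1-5\sqrt\epsilon\geq1/2$ of the messages $m$ have a word $a^n(m)$ with label $m$ and
\[
\Pr\{Z^n\text{ is ambiguous}\mid X^n=a^n(m)\}\leq\sqrt\epsilon .
\]
Because the pair is closed, the transmitted word always lies in $\mcf O(Z^n)$. If a second chosen word lies there too, then $Z^n$ is ambiguous. The chosen words therefore form a $\sqrt\epsilon$-isolating set.

Keep those of the most frequent type $P_n$. At least $2^{nR-1}(n+1)^{-|\mcf X|}$ words remain. They form an isolating set, and also a code for $\Ws$ with maximal error at most $\sqrt\epsilon$. Let $n\to\infty$ and $\epsilon\to0$ along a subsequence on which $P_n$ converges to some $P$. Then $R\leq\Sigma(P)$ by definition, and $R\leq I(P,\Ws)$ by Fano's inequality. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:outer}}

Eve simulates a second transmission, in the spirit of~\cite{Maurer}. She computes $T_i=\theta(Z_i)$ and, with fresh randomness, draws $(\hat M,\hat X^n)$ from the conditional distribution of $(M,X^n)$ given $T^n$. She then draws the $V_i$ independently from $q(\cdot|Z_i,\hat X_i)$.

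Given $(M,X^n,T^n,\hat M,\hat X^n)$, the $Z_i$ are independent, and $Z_i$ has distribution $U(\cdot|X_i)$ conditioned on $\theta(Z_i)=T_i$. By~\eqref{eq:o1}, $Y^n$ then has distribution $\prod_iQ(\cdot|T_i,\hat X_i)$. The triple $(\hat M,\hat X^n,T^n)$ has the same distribution as $(M,X^n,T^n)$. So by~\eqref{eq:o2}, $(\hat M,Y^n)$ is distributed as a message and its output without attack.

Bob therefore outputs $\hat M$ with probability at least $1-\epsilon$. He outputs a message other than $M$ with probability at most $\epsilon$, so $\Pr\{\hat M\neq M\}\leq2\epsilon$. Thus $M$ can be estimated reliably from $T^n$, as well as from the output of $\Ws$. Let $\bar P$ be the average of the distributions of the $X_i$. Fano's inequality and concavity give
\[
(1-2\epsilon)R-\tfrac1n\leq\min\{I(\bar P,\Ws),\,I(\bar P,U')\},
\]
and the theorem follows.

\subsection{Proof of Theorem~\ref{thm:positive}}

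\emph{The channel.} Let $X=(A,B)\in\{0,1\}\times\mcf B$, where $\mcf B$ is a large alphabet. Put $\alpha_0=1/8$ and $\alpha_1=1/2$. Eve's observation equals $*$, $A$ or $1-A$ with probabilities
\begin{equation}\label{eq:law}
1-\alpha_A,\qquad 0.9\,\alpha_A,\qquad 0.1\,\alpha_A .
\end{equation}
This view is strictly positive. Bob's output is $(Y',Y'')\in\{\circ,+,-\}\times\mcf B$. Under silence, $Y''=B$ and $Y'$ equals $\circ$, $+$ or $-$ with the probabilities~\eqref{eq:law}. Eve's other inputs are pairs $(g,b)\in\{*,0,1\}\times\mcf B$, where $g$ is a guess of $A$. Such an input gives $Y''=b$. It gives $Y'=\circ$ if $g=*$, $Y'=+$ if $g=A$, and $Y'=-$ otherwise. We remove the zeros of $W$ at the end.

\emph{Upper bound.} Let $T=0$ if $Z=*$, and $T=1$ otherwise. To imitate $x'=(a',b')$, Eve sends $(Z,b')$. If $T=0$, the output is $(\circ,b')$. If $T=1$, it is $(+,b')$ or $(-,b')$ with probabilities $0.9$ and $0.1$, whatever Alice sent. This is~\eqref{eq:o1}. Averaging over $T$ with weights $1-\alpha_{a'}$ and $\alpha_{a'}$ gives~\eqref{eq:o2}. Since $T$ is binary, Theorem~\ref{thm:outer} gives $C\leq1$.

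\emph{Positivity.} Give an output the score $0$, $10$ or $-80$ according as $Y'$ is $\circ$, $+$ or $-$. Under silence the mean score is $\alpha_A$. Now let $A$ be random with $\Pr\{A=1\}=1/5$. The table shows the joint distribution of $(A,Z)$ and, for each action of Eve, the contribution of the event $Z=z$ to the mean score.
\[
\begin{array}{c|cc|cccc}
z&\Pr\{A=0,Z=z\}&\Pr\{A=1,Z=z\}&\text{silence}&g=*&g=0&g=1\\\hline
{*}&0.70&0.10&0.1375&0&-1&-55\\
0&0.09&0.01&0.01625&0&0.1&-7.1\\
1&0.01&0.09&0.04625&0&-7.1&0.1
\end{array}
\]
Let $\sigma(z)$ be the largest conditional mean score that Eve can obtain given $Z=z$. Then $E\sigma(Z)=0.3375$. This is less than the mean score $1/2$ of $A=1$ under silence.

Alice fixes $B$ and sends one bit in a block of $2k$ symbols. In one half of the block $A=1$. In the other half the $A_i$ are independent with $\Pr\{A_i=1\}=1/5$. The bit names the constant half. If exactly one half has average score above $0.42$, Bob declares the bit naming that half. Otherwise he declares an erasure. Under silence the two mean scores are $0.5$ and $0.2$, so for large $k$ he is correct with probability at least $0.95$.

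Call a block \emph{unlucky} if the average of $\sigma(Z_i)$ over its random half exceeds $0.38$. For large $k$, blocks are unlucky independently with probability at most $0.02$. Given all of Eve's observations and inputs, the outputs are independent. For large $k$, bounded differences shows that a block which is not unlucky then yields the wrong bit with probability at most $0.02$. Fix such a $k$. As the number of blocks grows, the fraction of wrong bits is below $1/10$ with probability tending to one, uniformly over attacks.

Encode the message with a binary code of positive rate and relative distance at least $1/4$. Bob accepts a codeword if it agrees with his declarations in at least $9/10$ of all blocks, and raises the alarm if none does. At most one codeword qualifies. Under silence the true one does, with probability tending to one. A false one requires a fraction of at least $1/4-1/10$ of wrong bits. Hence $C>0$.

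\emph{Removing the zeros.} Follow $W$ by a channel that, with probability $1/2$, replaces the output by a uniformly random element of $\mcf Y$. Every transition probability is now positive. Equations~\eqref{eq:o1} and~\eqref{eq:o2} persist, with $Q$ followed by the same channel, so still $C\leq1$. Replace the score by twice the score minus its average over $\mcf Y$. This restores all conditional means, so still $C>0$. Finally, revealing whether the replacement occurred adds at most one bit of information. Hence $\Cs\geq\frac12\log|\mcf B|-1$, which is arbitrarily large.

\section{Discussion}

The gap in the argument for the dichotomy appears to lie in the order of two choices. The tags of~\cite[Section~IV]{Myopic} must reject each false message fixed in advance, as in identification. A noncausal Eve can look at the tag first and choose the false message afterwards. Our tags for open pairs meet this stronger demand, because one typical observation exposes all false messages at once. The objection does not apply to the causal adversary of~\cite{Causal}, who must alter the message before the tag is sent.

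Two limitations remain. First, $\Sigma$ has no known single-letter form in general. This difficulty belongs to the problem itself: for a noiseless substitution channel along the edges of a graph, with $Z=X$, formula~\eqref{eq:main} is the Shannon capacity of that graph. Second, we have not determined the capacity of non-extremal channels, even for $Z=X$. There Eve can offset a bias in some positions by an opposite bias in others, which~\eqref{eq:psi} prevents in the extremal case. The example of Theorem~\ref{thm:positive} is an open pair with $C<\Cs$, so extremality cannot simply be dropped from Theorem~\ref{thm:main}.

\end{document}
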